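\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\texttt{REBEL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DG}{\mathsf{DG}}

\title{\alg{}, One Step Ahead: \\ A Short Regret Proof via Telescoping Log-Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\alg{} improves a policy by fitting log-probability ratios to reward differences. Its main theorem states that if each fit has mean squared error at most $\epsilon$, then after $T$ iterations some iterate is within $O(1/\sqrt{T}+\sqrt{C\epsilon})$ of every policy that the data covers with coefficient $C$. The existing proof combines an error decomposition with a regret bound for mirror descent. We give a proof that needs neither. We evaluate each regressor on the policy it produces, rather than on the policy that generated its data. The term that called for a regret analysis then has a favorable sign, and what remains is one change of measure and a telescoping sum. Under the original hypotheses and learning rate, this gives the theorem with smaller constants. With a constant learning rate, it improves $1/\sqrt{T}$ to $1/T$.
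\end{abstract}

\section{Introduction}

Reductions to supervised learning are a standard way to make reinforcement learning (RL) both practical and analyzable. For fine-tuning generative models, \alg{} \citep{rebel} is a particularly direct example: each iteration is a single least squares problem. Its main guarantee says that solving these problems well on the training distribution is enough to compete with any policy covered by the data.

The proof is less direct than the algorithm. It splits the regression error into three parts, rewrites the iterates as exponential weights on a surrogate reward, proves a regret bound through a quadratic estimate of the exponential, and then reassembles the errors. This raises a question: \textbf{\textit{how much of this analysis does the theorem need?}}

We show that it needs very little. The key observation is that \textbf{\textit{a log-ratio $\ln(\pi_{t+1}/\pi_t)$ has nonnegative mean under $\pi_{t+1}$, and a bounded step keeps $\pi_{t+1}$ covered by the data from $\pi_t$.}} Our contributions are as follows.

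\begin{enumerate}
\item \textbf{We give a short proof of the main theorem of \alg{}.} The proof (Appendix~\ref{app:main}) has three steps and no auxiliary lemmas. It uses only the nonnegativity of KL divergence and the inequality $\EE Z\le\sqrt{\EE Z^2}$.
\item \textbf{We obtain a stronger bound from the same proof.} Both explicit constants improve, and a constant learning rate gives the rate $1/T$ even when $\epsilon>0$.
\item \textbf{We explain the role of the step bound.} Like the original proof, ours uses a bound on the size of each update. A small example shows that this bound cannot simply be dropped.
\end{enumerate}

We first recall the algorithm and the idea of the proof, and then state the result.

\section{\alg{} and Its Regressors}

Prompts $x$ are drawn from a distribution $\rho$, and responses $y$ lie in a finite set $\Ycal$ with $|\Ycal|\ge2$. For a policy $\pi$, write $\EE_\pi[g]:=\EE_{x\sim\rho,\,y\sim\pi(\cdot|x)}\,g(x,y)$. The value of $\pi$ under the reward $r$ is $J(\pi):=\EE_\pi[r]$, which we take to be finite.

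As in the analysis of \citet{rebel}, the initial policy $\pi_0$ is uniform, and all iterates have full support so that their log-ratios are defined. At iteration $t=0,\dots,T-1$, \alg{} samples triples $x\sim\rho$, $y\sim\pi_t(\cdot|x)$, $y'\sim\mu(\cdot|x)$, where $\mu$ is a base distribution. Given a learning rate $\eta>0$, define the \emph{regressor} and its \emph{residual} by
\begin{align*}
f_t(x,y)&:=\frac1\eta\ln\frac{\pi_{t+1}(y|x)}{\pi_t(y|x)},\\
\delta_t(x,y,y')&:=\big(f_t(x,y)-f_t(x,y')\big)-\big(r(x,y)-r(x,y')\big).
\end{align*}
The algorithm selects $\pi_{t+1}$ from its policy class to minimize the sum of $\delta_t^2$ over the sample.

\section{Understanding \alg{} by Looking One Step Ahead}
\label{sec:idea}

Suppose for a moment that the regression is exact, so that $\delta_t=0$ everywhere. Then for any two policies,
\[
J(\pi^*)-J(\pi)=\EE_{\pi^*}[f_t]-\EE_{\pi}[f_t].
\]
The first term on the right telescopes over $t$. The analysis therefore depends on which policy $\pi$ we put in the second term.

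\medskip\noindent\textbf{The current policy.} Taking $\pi=\pi_t$ leaves $-\EE_{\pi_t}[f_t]=\frac1\eta\EE_x\KL(\pi_t\|\pi_{t+1})\ge0$. This is a cost, and bounding it is the job of the mirror descent regret lemma. The bound is of order $\eta$ per iteration, which leads to the choice $\eta\propto1/\sqrt T$.

\medskip\noindent\textbf{The next policy.} Taking $\pi=\pi_{t+1}$ leaves $-\EE_{\pi_{t+1}}[f_t]=-\frac1\eta\EE_x\KL(\pi_{t+1}\|\pi_t)\le0$, which we can discard. When the regression is inexact, we now need its error under $\pi_{t+1}$, although it was trained under $\pi_t$. A bounded step makes this change of measure cost only a constant factor.

\section{Theoretical Analysis}

We use two assumptions. The first is Assumption~1 of \citet{rebel}.

\begin{assum}[Regression error]\label{ass:reg}
For $t=0,\dots,T-1$,
\[
\EE_{x\sim\rho,\,y\sim\pi_t(\cdot|x),\,y'\sim\mu(\cdot|x)}\;\delta_t(x,y,y')^2\le\epsilon .
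\]
\end{assum}

The second concerns the centered regressor $A_t(x,y):=f_t(x,y)-\EE_{y'\sim\pi_t(\cdot|x)}f_t(x,y')$.

\begin{assum}[Bounded steps]\label{ass:step}
For some $A>0$, the iterates satisfy $A_t(x,y)\le A$ for all $x$, $y$ and $t<T$.
\end{assum}

This is not a new hypothesis. \citet{rebel} assume the two-sided bound $|A_t|\le A$ in their mirror descent lemma and absorb $A$ into the $O(\cdot)$ notation. They define $A_t$ by centering a function $g_t$ that differs from $f_t$ by a function of $x$ alone, so the two definitions agree.

\medskip\noindent\textbf{Data Coverage.} For a comparator $\pi^*$, let $C=C_{\mu\to\pi^*}$ be the least constant such that $\pi^*(y|x)\le C\mu(y|x)$ for all $x,y$. If $\mu$ changes with $t$, as it does for $\mu=\pi_t$, take the largest such constant over $t$.

Theorem~1 of \citet{rebel} states that, for a suitable $\eta$, one of $\pi_1,\dots,\pi_T$ is within $O(1/\sqrt T+\sqrt{C\epsilon})$ of every comparator. Their proof takes $\eta=\sqrt{\ln|\Ycal|/(A^2T)}$, uses $\eta\le1/A$, and arrives at the explicit bound
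\begin{equation}\label{eq:old}
2A\sqrt{\frac{\ln|\Ycal|}{T}}+\sqrt{10\,C\epsilon}.
\end{equation}
We prove the following.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:step}, for any $\eta>0$, any $T\ge1$ and every $\pi^*$ with $C<\infty$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\big(J(\pi^*)-J(\pi_t)\big)\le\min\Big\{A,\ \frac{\ln|\Ycal|}{\eta T}\Big\}+\sqrt{e^{\eta A}\,C\epsilon}.
\end{equation}
In particular, the best policy $\hat\pi$ among $\pi_1,\dots,\pi_T$ satisfies, for all such $\pi^*$ simultaneously,
\begin{align*}
\text{(a)}\quad J(\pi^*)-J(\hat\pi)&\le A\sqrt{\frac{\ln|\Ycal|}{T}}+\sqrt{e\,C\epsilon}
&&\text{if }\ \eta=\sqrt{\frac{\ln|\Ycal|}{A^2T}}\le\frac1A,\\
\text{(b)}\quad J(\pi^*)-J(\hat\pi)&\le A\min\Big\{1,\ \frac{\ln|\Ycal|}{T}\Big\}+\sqrt{e\,C\epsilon}
&&\text{if }\ \eta=\frac1A .
\end{align*}
\end{theorem}

The full proof is in Appendix~\ref{app:main}. Part (a) is the original theorem at the original learning rate, with both constants in \eqref{eq:old} reduced. Part (b) is at most \eqref{eq:old} for every $T\ge1$, because $\min\{1,u\}\le\sqrt u$. It also shows that \textbf{\textit{regression error does not force the slower $1/\sqrt T$ rate}}.

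\medskip\noindent\textbf{The Role of Bounded Steps.} Some hypothesis beyond Assumption~\ref{ass:reg} is needed for a bound that is logarithmic in $|\Ycal|$, whatever the learning rate.

\begin{claim}\label{claim:step}
For every $T\ge2$ there is a problem with rewards in $\{0,1\}$, $|\Ycal|=T^3$, and a comparator with $C=1$, for which the following holds. For every $\eta>0$, some sequence of policies starting from the uniform one satisfies Assumption~\ref{ass:reg} with $\epsilon=1/T$, while $J(\pi^*)-J(\pi_t)\ge1/2$ for all $t=1,\dots,T$.
\end{claim}

Appendix~\ref{app:claim} gives the construction. Thus a bound $K(1/\sqrt T+\sqrt{C\epsilon})$ derived from Assumption~\ref{ass:reg} alone needs $K\ge|\Ycal|^{1/6}/4$ on these problems. If a polynomial dependence on $|\Ycal|$ is acceptable, our proof does not need Assumption~\ref{ass:step}. The inequality $\pi_1\le|\Ycal|\,\pi_0$ always holds and can replace Step~1 for the first iteration. This gives $J(\pi^*)-J(\pi_1)\le\ln|\Ycal|/\eta+\sqrt{|\Ycal|C\epsilon}$, and one takes $\eta=\sqrt T$.

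\begin{remark}[Indexing]\label{rem:index}
The original theorem is stated for $\pi_1,\dots,\pi_T$, which are the policies in \eqref{eq:main}. Its proof derives \eqref{eq:old} for the average over $\pi_0,\dots,\pi_{T-1}$. That version follows from our argument as well (Appendix~\ref{app:ext}).
\end{remark}

\begin{remark}[General preferences]\label{rem:pref}
The argument also yields the guarantee of \citet{rebel} for possibly intransitive preferences. There the reward changes with $t$, and the rate we obtain is $1/\sqrt T$ (Appendix~\ref{app:ext}).
\end{remark}

\section{Related Work}

\noindent\textbf{Analyses of \alg{}.} The original proof follows the regret-based analysis of natural policy gradient by \citet{agarwal}. \citet{refuel} extend it to multi-turn problems, again with rate $1/\sqrt T$, and \citet{he} reuse both of its lemmas for private policy optimization. \citet{huang} develop a theory of approximate policy mirror descent in which regularization controls policy ratios. They prove end-to-end guarantees for softmax linear policies, including for an on-policy variant of \alg{}. Those guarantees are stated in terms of the base model's coverage and include the cost of the inner optimization, whereas we treat the agnostic reduction from Assumption~\ref{ass:reg}.

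\medskip\noindent\textbf{Looking One Step Ahead.} Evaluating the next iterate is a known technique. It underlies the be-the-leader argument of \citet{kalai} and the $1/T$ analysis of policy mirror descent by \citet{xiao}. The closest results to ours are those of \citet{yuan} and \citet{alfano}, who obtain $1/T$ rates up to an error floor with function approximation in discounted MDPs. They use the three-point descent lemma and \emph{assume} a concentrability bound that includes the next iterate. Here that coverage follows from the step bound already present in \citet{rebel}, and the three-point lemma reduces to the sign of a KL divergence. Telescoping logarithms of weights goes back at least to the analysis of multiplicative weights \citep{freund}.

\medskip\noindent\textbf{Transferring Regression Error.} Changing measure on a pair of responses is standard in preference-based RL \citep{zhan,chang}. \citet{xu} use an upper bound $B_+$ on log-ratios to turn on-policy regression error into a one-step improvement bound. They pay a factor $e^{B_+/2}$, the counterpart of our $e^{\eta A/2}$. Claim~\ref{claim:step} is in the spirit of the examples of \citet{fluri}, where small reward error coexists with large regret. Our contribution is to combine these familiar ideas into a proof that replaces both lemmas of \citet{rebel}.

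\section{Conclusion and Future Work}

The main guarantee of \alg{} follows from the sign of a KL divergence, one change of measure, and a telescoping sum. The same steps give a $1/T$ rate. Two questions remain. Our bound concerns the best or average iterate, and it would be useful to know what holds for the last one. It would also be useful to know whether the multi-turn guarantee of \citet{refuel} admits a $1/T$ rate under its original coverage conditions.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\textbf{Step 1: $\pi_t$ covers $\pi_{t+1}$.} For each $x$, the mean of $f_t(x,\cdot)$ under $\pi_t(\cdot|x)$ is $-\frac1\eta\KL(\pi_t(\cdot|x)\|\pi_{t+1}(\cdot|x))\le0$. Hence $f_t\le A_t\le A$, that is,
\[
\pi_{t+1}(y|x)\le e^{\eta A}\,\pi_t(y|x).
\]

\noindent\textbf{Step 2: change of measure.} Draw $x\sim\rho$ and then, independently, $y\sim\pi_{t+1}(\cdot|x)$ and $y'\sim\pi^*(\cdot|x)$. By Step~1 and the definition of $C$, the law of this triple is at most $e^{\eta A}C$ times the law in Assumption~\ref{ass:reg}. So $\EE\,\delta_t\le\sqrt{\EE\,\delta_t^2}\le\sqrt{e^{\eta A}C\epsilon}$. Taking expectations in the definition of $\delta_t$ gives
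\begin{equation}\label{eq:step}
J(\pi^*)-J(\pi_{t+1})=\EE_{\pi^*}[f_t]-\EE_{\pi_{t+1}}[f_t]+\EE\,\delta_t\ \le\ \EE_{\pi^*}[f_t]+\sqrt{e^{\eta A}C\epsilon},
\end{equation}
because $\EE_{\pi_{t+1}}[f_t]=\frac1\eta\EE_x\KL(\pi_{t+1}(\cdot|x)\|\pi_t(\cdot|x))\ge0$.

\medskip\noindent\textbf{Step 3: telescoping.} Since $\pi_T\le1$ and $\pi_0=1/|\Ycal|$, for all $x,y$ we have
\[
\sum_{t=0}^{T-1}f_t(x,y)=\frac1\eta\ln\frac{\pi_T(y|x)}{\pi_0(y|x)}\le\frac{\ln|\Ycal|}{\eta}.
\]
By Step~1 the sum is also at most $TA$. Averaging \eqref{eq:step} over $t=0,\dots,T-1$ proves \eqref{eq:main}. Parts (a) and (b) follow by substituting $\eta$, since $J(\hat\pi)$ is at least the average of $J(\pi_1),\dots,J(\pi_T)$.
\end{proof}

\section{Proof of Claim~\ref{claim:step}}
\label{app:claim}

\begin{proof}
Take a single prompt, which we omit from the notation. Let $\Ycal=\{0,1,\dots,T^3-1\}$ and $r(y)=\mathbf 1\{y=0\}$. Let both $\mu$ and $\pi^*$ be the point mass at $0$, so that $C=1$. For $t=0,\dots,T$, set $\pi_t=w_t/W_t$, where
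\[
w_t(0)=e^{\eta t},\qquad w_t(y)=e^{\eta y}\ \ (1\le y\le t),\qquad w_t(y)=1\ \ (y>t),
\]
and $W_t=\sum_y w_t(y)\ge T^3$. The policy $\pi_0$ is uniform. Only the weights of $0$ and $t+1$ change at iteration $t$, and
\[
f_t(y)-r(y)=(t+1)\,\mathbf 1\{y=t+1\}-\frac1\eta\ln\frac{W_{t+1}}{W_t}.
\]
Thus $\delta_t(y,0)=(t+1)\mathbf 1\{y=t+1\}$, whose mean square under $\pi_t$ is $(t+1)^2/W_t\le1/T$ for $t<T$. For $t\ge1$ we have $w_t(t)=w_t(0)$, so $J(\pi_t)=\pi_t(0)\le1/2$, while $J(\pi^*)=1$.
\end{proof}

These policies are legitimate outputs of the algorithm with a tabular class: $\pi_{t+1}$ has zero training loss on any sample that misses the response $t+1$.

\section{Extensions of the Analysis}
\label{app:ext}

\subsection{Averaging from the Initial Policy (Remark~\ref{rem:index})}

Let $\eta=\sqrt{\ln|\Ycal|/(A^2T)}$. Drawing $y$ from $\pi_t$ instead of $\pi_{t+1}$ in Step~2 gives, for each $t<T$,
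\begin{equation}\label{eq:crude}
J(\pi^*)-J(\pi_t)\le\EE_{\pi^*}[A_t]+\sqrt{C\epsilon}\le A+\sqrt{C\epsilon}.
\end{equation}
If $T\le4\ln|\Ycal|$, this is already at most \eqref{eq:old}. Otherwise $\eta A\le1$ and $T\ln|\Ycal|\ge1$. Apply \eqref{eq:crude} to $\pi_0$ and \eqref{eq:main} to the first $T-1$ iterations. This yields
\[
\frac1T\sum_{t=0}^{T-1}\big(J(\pi^*)-J(\pi_t)\big)\le\frac AT+\frac{\ln|\Ycal|}{\eta T}+\sqrt{e\,C\epsilon}\le2A\sqrt{\frac{\ln|\Ycal|}{T}}+\sqrt{e\,C\epsilon}.
\]

\subsection{General Preferences (Remark~\ref{rem:pref})}

Let $l(x,y,y')\in[-1,1]$ be skew-symmetric in $(y,y')$. Write $l(\pi,\pi')$ for its mean when $x\sim\rho$, $y\sim\pi(\cdot|x)$ and $y'\sim\pi'(\cdot|x)$. By skew-symmetry, the duality gap of a policy $\bar\pi$ is $\DG(\bar\pi)=2\max_\pi l(\pi,\bar\pi)$. Suppose Assumption~\ref{ass:step} holds, and Assumption~\ref{ass:reg} holds with $r$ replaced at iteration $t$ by $r_t(x,y)=\EE_{y''\sim\pi_t(\cdot|x)}l(x,y,y'')$. Let $C_\mu=\sup_\pi C_{\mu\to\pi}$.

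Inequality \eqref{eq:step} involves only one iteration, so it applies to $r_t$. For every $\pi$,
\[
l(\pi,\pi_t)-l(\pi_{t+1},\pi_t)\le\EE_\pi[f_t]+\sqrt{e^{\eta A}C_\mu\epsilon}.
\]
By Step~1, $\pi_t=e^{-\eta A}\pi_{t+1}+(1-e^{-\eta A})\nu$ for some policy $\nu$. Since $l(\pi_{t+1},\pi_{t+1})=0$, it follows that $l(\pi_{t+1},\pi_t)\le1-e^{-\eta A}\le\eta A$. By Step~3, the uniform mixture $\bar\pi$ of $\pi_0,\dots,\pi_{T-1}$ satisfies
\[
\DG(\bar\pi)\le\frac{2\ln|\Ycal|}{\eta T}+2\eta A+2\sqrt{e^{\eta A}C_\mu\epsilon}.
\]
For $T\ge A\ln|\Ycal|$, the choice $\eta=\sqrt{\ln|\Ycal|/(AT)}$ gives
\[
\DG(\bar\pi)\le4\sqrt{\frac{A\ln|\Ycal|}{T}}+2\sqrt{e\,C_\mu\epsilon}.
\]
Using the mixture of $\pi_1,\dots,\pi_T$ instead changes the gap by at most $4/T$.

\end{document}
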